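# Gradual Jin–Xin Relaxation Computes Shock Solutions of Hyperbolic Systems in $O(\log^2(1/\varepsilon))$ Gauss–Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed solvers for conservation laws are often trained by lowering a regularization parameter in stages, each stage starting from the previous result. We prove that for the Jin–Xin least-squares loss this strategy gives a superpolynomial saving. Consider any strictly hyperbolic system in one space dimension and any piecewise smooth solution with finitely many noninteracting, spectrally stable Lax shocks of arbitrary strength. Smooth the initial jumps by their relaxation profiles. From any bounded initial guess, a geometric schedule reaches the parameter $\varepsilon$ and the $L^2$ error $O(\varepsilon^{1/2})$ in $O(\log^2(1/\varepsilon))$ Gauss–Newton steps. At a fixed parameter, a single shock can require $c/(\varepsilon\log(1/\varepsilon))$ steps, whatever damping is used. No entropy, convexity or comparison principle is assumed for the system. The main tool is a weighted maximum-norm estimate through curved shock layers which loses only one logarithm.

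## 1. Introduction

Let $U$ be a solution with shocks of the system

$$
\partial_tU+\partial_xf(U)=0,\qquad U(t,x)\in\mathbb R^n. \tag{1.1}
$$

The Jin–Xin relaxation [1] replaces each shock by a layer of width $\varepsilon$. Lorin, Tang, Yang and Zhu [2] train a physics-informed neural network (PINN) on the relaxed system while decreasing $\varepsilon$ geometrically, with a warm start at every stage. In their experiments this works much better than training at one value of $\varepsilon$.

Their analysis bounds the error by the loss under a uniform $W^{1,\infty}$ hypothesis, which excludes shocks, and it does not address the optimization. It therefore leaves open the question behind the method: does continuation make a shock solution easier to compute, and by how much?

**Related work.** Relaxation networks were introduced in [3]. For scalar laws, entropy-based losses admit error estimates beyond shock formation [4, 5]. Continuation is widely used in shock computations [6] and in PINN training [7, 8]. Chen, Yang, Xiang and Hao [9] prove convergence of a homotopy method for sufficiently small steps, assuming Lipschitz bounds for the path equation. Iteration counts that are explicit in the regularization are known for convex Hamilton–Jacobi equations, where Newton's method is policy iteration [10]. The bounds in [11, 12] are of order at least the inverse viscosity and rest on scalar structure. We know of no polylogarithmic bound for a system with shocks.

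Our class of solutions is the one used for the vanishing viscosity limit by Goodman and Xin [13] and, for strong shocks, by Rousset [14]. Planar relaxation shocks are analyzed by Mascia and Zumbrun [15], and the relaxation limit for small total variation is due to Bianchini [16]. A convergence proof can afford to lose powers of $\varepsilon$ in the stability estimate, because its expansion can be carried to higher order. In a continuation argument such a loss forces polynomially many stages.

We measure work in Gauss–Newton steps, that is, in linear least-squares problems. Methods of this type are in use for PINNs [17]. The idea is to find a norm in which two things hold at once:

- Changing $\varepsilon$ by a fraction $\delta$ moves the solution by $O(\delta)$.
- The basin of attraction of the Gauss–Newton iteration has radius at least $c/\log(1/\varepsilon)$.

Theorem 3.5 supplies the linear estimate behind the second property. Theorem 3.6, the main result, deduces the bound of $O(\log^2(1/\varepsilon))$ steps. Theorem 3.7 shows that at fixed $\varepsilon$ one step advances a shock by only about one layer width.

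Several tools are borrowed: integrated characteristic variables from Goodman [18], exponential weights from Sattinger [19], the monotonicity of scalar relaxation from Natalini [20], and the derivation of an estimate from a Liouville theorem by rescaling, as in Simon [21].

Section 2 describes the method and Section 3 contains the analysis. Section 4 discusses the scope of the results. Appendix A constructs the matched expansion.

## 2. The gradual Gauss–Newton method

### 2.1. Relaxation formulation

Let $f:\mathbb R^n\to\mathbb R^n$ be smooth, with bounded first and second derivatives. This can be arranged by changing $f$ away from the states of the solution and of its shock profiles. Fix $a,T>0$. The relaxation system is

$$
u_t+v_x=0,\qquad \varepsilon(v_t+a^2u_x)=f(u)-v,\qquad (u,v)|_{t=0}=(u_0^\varepsilon,v_0^\varepsilon). \tag{2.1}
$$

Put $D_\pm=\partial_t\pm a\partial_x$ and $\Box=D_+D_-$. Solutions are understood along characteristics: $v\pm au$ and $D_\pm(v\pm au)$ are continuous. The first equation provides a potential $\varphi$ with $(u,v)=(\varphi_x,-\varphi_t)$, and the second becomes

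$$
\varepsilon\Box\varphi+\varphi_t+f(\varphi_x)=0.
$$

### 2.2. Shock solutions and initial data

We make the following assumptions on the strip $[0,T]\times\mathbb R$.

**(H1)** $U$ is a weak solution of (1.1), constant for large $x$ and for large $-x$. It is smooth up to the boundary in each of the regions cut out by smooth curves $\gamma_1(t)<\dots<\gamma_m(t)$. In each closed region, $Df(U)$ has eigenvalues $-a<\lambda_1<\dots<\lambda_n<a$, with right eigenvectors $r_i$.

For a given curve, write $s=\gamma_k'$ and $\mu=a^2-s^2$. Let $U^\pm$ be the traces of $U$, and let $[U]=U^+-U^-$. We often omit the index $k$.

**(H2)** Each curve is a Lax shock: for some $p=p_k$,

$$
\lambda_p(U^+)<s<\lambda_p(U^-),\qquad \lambda_{p-1}(U^-)<s<\lambda_{p+1}(U^+).
$$

Moreover, $r_1(U^-),\dots,r_{p-1}(U^-),[U],r_{p+1}(U^+),\dots,r_n(U^+)$ are linearly independent.

**(H3)** Each shock has a smooth family of profiles $V_k(t,y)$ solving

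$$
\mu V_y=f(V)-f(U^-)-s(V-U^-),\qquad V(t,\pm\infty)=U^\pm(t). \tag{2.2}
$$

The limits are attained exponentially, with all derivatives and uniformly in $t$. For each $t$, every bounded solution of $\mu z_y=(Df(V)-s)z$ is a multiple of $V_y$. Finally, the linearization of (2.1) with $\varepsilon=1$ about this traveling wave, in the moving frame, has no nonzero $L^2$ eigenvalue with nonnegative real part.

These are the usual stability conditions for a relaxation shock [15]. They hold for all sufficiently weak Lax shocks of a genuinely nonlinear field: see [22] for the profiles and [23, 24] for the spectrum. In particular, they hold for weak shocks of the shallow-water and Euler equations. The smooth part of $U$ may be large in every case.

Set $y_k=(x-\gamma_k(t))/\varepsilon$, and let $V_k^\infty(t,y)$ equal $U^-$ for $y<0$ and $U^+$ for $y>0$. The training data are obtained by replacing each initial jump with its profile:

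$$
u_0^\varepsilon=U(0,\cdot)+\sum_k(V_k-V_k^\infty)(0,y_k),\qquad
v_0^\varepsilon=f(U(0,\cdot))+\sum_ks_k(0)(V_k-V_k^\infty)(0,y_k).
$$

Both functions are Lipschitz, by the Rankine–Hugoniot relation. They use only information at $t=0$.

### 2.3. PINN loss and Gauss–Newton step

Let $\Omega=\{0\le t\le T,\ |x|\le R-at\}$ with $R\ge2aT$. We use the loss of [2], with the data above:

$$
\mathcal L_\varepsilon(u,v)=\|u_t+v_x\|^2_{L^2(\Omega)}+\|\varepsilon(v_t+a^2u_x)+v-f(u)\|^2_{L^2(\Omega)}+\|(u,v)(0)-(u_0^\varepsilon,v_0^\varepsilon)\|^2_{L^2(-R,R)}.
$$

The Gauss–Newton step at a function $w$ minimizes this loss with $f$ replaced by

$$
f_w(u)=f(w)+Df(w)(u-w).
$$

The minimum is zero. The minimizer has the prescribed initial data, and its potential solves the linear equation

$$
\varepsilon\Box\varphi+\varphi_t+f_w(\varphi_x)=0. \tag{2.3}
$$

We write $\mathcal N_\varepsilon(w)=\varphi_x$ for its first component. Since $\Omega$ is a domain of determinacy, we may solve (2.3) on the whole strip and restrict afterwards. Section 3.6 identifies this step with the large-width limit of a Gauss–Newton step for a network.

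### 2.4. Algorithm

**Algorithm 2.1.** The inputs are a bounded continuous guess $u$, parameters $\varepsilon_*\le\varepsilon_0$, a ratio $r\in(0,1)$ and an integer $K_0$.

1. Set $\varepsilon=\varepsilon_0$, and repeat $u\leftarrow\mathcal N_\varepsilon(u)$ for $K_0$ steps.
2. While $\varepsilon>\varepsilon_*$, set $\varepsilon\leftarrow\max(r\varepsilon,\varepsilon_*)$ and take one step $u\leftarrow\mathcal N_\varepsilon(u)$.
3. Take $\lceil\log_2(1/\varepsilon_*)\rceil$ further steps at $\varepsilon_*$, and return the last pair $(u,v)$.

## 3. Theoretical analysis

Constants $c,C>0$ may depend on $f,a,T,R,U$ and the profiles, but not on $\varepsilon\le1/4$. We write $\ell=\log(1/\varepsilon)$.

### 3.1. Norms and the reference path

Define

$$
\rho=\varepsilon+\min\bigl(t,\ |x-\gamma_1(t)|,\dots,|x-\gamma_m(t)|\bigr),
$$

$$
\|w\|_X=\sup(\rho/\varepsilon)^{1/2}|w|,\qquad \|Q\|_Y=\sup(\rho/\varepsilon)|Q|,\qquad
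N[\varphi]=|\varphi|+\varepsilon|D_+\varphi|+\varepsilon|D_-\varphi|.
$$

The suprema are over the strip. Note that $\|w\|_\infty\le\|w\|_X$ and $\||w||w'|\|_Y\le\|w\|_X\|w'\|_X$.

**Lemma 3.1 (Reference path).** *There are Lipschitz functions $\beta_k(t)$, independent of $\varepsilon$, with the following property. Put $W_k(t,y)=V_k(t,y-\beta_k(t))$ and*

$$
\bar u^\varepsilon=U+\sum_k(W_k-V_k^\infty)(t,y_k).
$$

*Then there is a $C^2$ function $\bar\varphi$ with*

$$
\|\varepsilon\Box\bar\varphi+\bar\varphi_t+f(\bar\varphi_x)\|_Y+\|\bar\varphi_x-\bar u^\varepsilon\|_X\le C\sqrt\varepsilon .
$$

*Every potential $\varphi$ with the initial data of (2.1) satisfies $N[\varphi-\bar\varphi]\le C\varepsilon^{3/2}$ at $t=0$, after adding a constant.*

The proof is in Appendix A. The function $\bar u^\varepsilon$ has Lipschitz constant $O(1/\varepsilon)$. Also, $\varepsilon\partial_\varepsilon\bar u^\varepsilon=-\sum_ky_k\partial_yW_k$ decays exponentially away from the layers. Hence

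$$
\|\bar u^{\varepsilon'}-\bar u^\varepsilon\|_X\le C(1-\varepsilon'/\varepsilon)\qquad(\varepsilon/2\le\varepsilon'\le\varepsilon), \tag{3.1}
$$

with the norm taken at either parameter.

### 3.2. The scalar telegraph operator

Let $\lambda(t,x)$ be continuous and scalar, and assume $c_\pm:=(a\mp\lambda)/(2a)\ge c_0>0$. Define

$$
\mathcal T=\varepsilon\Box+\partial_t+\lambda\partial_x,\qquad
(\mathcal KZ)_\pm=D_\pm Z_\pm+\frac{c_\pm}{\varepsilon}(Z_\pm-Z_\mp).
$$

For $e_\pm=\varphi+\varepsilon D_\mp\varphi$, a direct calculation gives

$$
(\mathcal Ke)_\pm=\mathcal T\varphi,\qquad e_--e_+=2a\varepsilon\varphi_x. \tag{3.2}
$$

A *triangle* will mean a backward characteristic triangle with horizontal base.

**Lemma 3.2 (Maximum principle).**

*(i) Let $D$ be compact and $\Gamma\subset D$. Suppose that from each point of $D\setminus\Gamma$ both backward characteristics remain in $D$ for a short time. If $\mathcal KZ\le0$, then $Z_\pm\le\sup_\Gamma\max(Z_+,Z_-)$.*

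*(ii) Suppose $\mathcal T\varphi\le g(t)$ in a triangle, with $g\ge0$, and $\varphi,e_+,e_-\le M$ on its base $t=t_1$. Then $\varphi,e_+,e_-\le M+\int_{t_1}^tg$.*

*Proof.* Let $\delta>0$. If the maximum of $Z_\pm-\delta t$ over $D$ and both signs were attained outside $\Gamma$, the corresponding component of $\mathcal KZ$ would be at least $\delta$ there. This proves (i). For (ii), apply (i) to $e_\pm-\int g$, and then integrate $\varphi+\varepsilon D_+\varphi=e_-$ along characteristics. ∎

**Lemma 3.3 (Gradient estimate).** *Suppose $\lambda\in C^1$ and $|\nabla\lambda|\le K/H$ in a triangle of height $H\ge\varepsilon$. Then, at its apex,*

$$
|\nabla\varphi|\le C(\varepsilon H)^{-1/2}\sup_{\rm base}N[\varphi]+C(H/\varepsilon)^{1/2}\sup|\mathcal T\varphi|,
$$

*where $C$ depends only on $a,c_0,K$.*

*Proof.* Suppose first that $\mathcal T\varphi=0$ from some time $t_1$ on. Put $k_\pm=\mp D_\mp\varphi/(2ac_\mp)$. Then

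$$
\varphi_x=c_-k_++c_+k_-,\qquad (\mathcal Kk)_\pm=-k_\pm D_\pm\log c_\mp .
$$

For any pair $Z$ we have $\mathcal K(Z^2)_\pm=2Z_\pm(\mathcal KZ)_\pm-c_\pm(Z_+-Z_-)^2/\varepsilon$. Following Bernstein's method, set

$$
F_\pm=\varepsilon(t-t_1+K_1\varepsilon)k_\pm^2+K_1e_\pm^2 .
$$

If $H\ge K_1\varepsilon$, these identities and (3.2) give

$$
(\mathcal KF)_\pm\le C\varepsilon k_\pm^2-c_0K_1\varepsilon\bigl((k_+-k_-)^2+4a^2\varphi_x^2\bigr),
$$

with $C$ independent of $K_1$. Since $k_\pm^2\le2\varphi_x^2+2(k_+-k_-)^2$, the right side is nonpositive for a large fixed $K_1$. Lemma 3.2(i) yields

$$
|\nabla\varphi|\le C\bigl(\varepsilon(t-t_1+\varepsilon)\bigr)^{-1/2}\sup_{t=t_1}N[\varphi].
$$

If $H<K_1\varepsilon$, the same bound follows from Lemma 3.2(ii).

In Duhamel's formula, a source $g$ at time $t_1$ contributes Cauchy data $(0,g/\varepsilon)$, for which $N=2|g|$. Integrating the last bound in $t_1$ finishes the proof. ∎

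### 3.3. Stability through the shock layers

We now study the system

$$
\varepsilon\Box\varphi+\varphi_t+A\varphi_x=Q,\qquad A=Df(\bar u^\varepsilon). \tag{3.3}
$$

**Characteristic components.** In each smooth region of $U$, choose a smooth matrix $P$ of positive determinant whose rows are left eigenvectors of $Df(U)$. Put $\tilde\lambda_i=\lambda_i(U)$, and extend both smoothly a little beyond the region.

Fix $y_0>0$ with $8ay_0\le\min\mu$. Across $|y_k|\le y_0$, join the two matrices by a smooth homotopy of invertible matrices, with $y_k$ as parameter. This is possible because $GL_n^+$ is connected and a neighborhood of the curve is contractible. Join the speeds by smooth convex combinations.

Let $\mathcal T_i$ be the scalar operator with speed $\tilde\lambda_i$, and let $c_0$ be a common lower bound for its coefficients $c_\pm$. Fix a small $\eta>0$ such that $a\eta\le c_0/8$ and the profiles converge like $e^{-4\eta|y|}$. Put $\omega=\sum_ke^{-4\eta|y_k|}$.

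Then $PAP^{-1}=\operatorname{diag}(\tilde\lambda_i)+O(\omega)$ and $|\nabla P|+\varepsilon|\nabla^2P|\le C(1+\omega/\varepsilon)$. For $\psi=P\varphi$, the quantities $N[\psi]$ and $N[\varphi]$ are comparable, and the product rule gives

$$
|\mathcal T_i\psi^i|\le C|Q|+C(1+\omega/\varepsilon)N[\varphi]. \tag{3.4}
$$

**Control of derivatives.** Put $C_\pm=(aI\mp A)/(2a)$ and $z_\pm=\varepsilon D_\mp\varphi+C_\mp\varphi$. Equation (3.3) gives

$$
\varepsilon D_\pm z_\pm+C_\pm z_\pm=\varepsilon Q+(C_+C_-+\varepsilon D_\pm C_\mp)\varphi .
$$

For the unknown $Pz_\pm$, the matrix on the left is diagonal with entries at least $c_0$, up to an error $O(\varepsilon+\omega)$. Since $|s|<a$, the integral of $\omega/\varepsilon$ along a line $x_\pm(\tau)=x\mp a(t-\tau)$ is bounded. Therefore

$$
\begin{aligned}
N[\varphi](t,x)\le{}& C|\varphi(t,x)|+C\sum_\pm e^{-c_0(t-t_1)/\varepsilon}N[\varphi](t_1,x_\pm(t_1))\\
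&+C\sum_\pm\int_{t_1}^te^{-c_0(t-\tau)/\varepsilon}\Bigl(|Q|+\frac{|\varphi|}{\varepsilon}\Bigr)(\tau,x_\pm(\tau))\,d\tau .
\end{aligned}\tag{3.5}
$$

**Barriers.** Near a $p$-shock,

$$
\mathcal T_i\bigl(b(y_k)\bigr)=\varepsilon^{-1}\mathcal A_ib-s'b',\qquad \mathcal A_ib=-\mu b''+(\tilde\lambda_i-s)b' .
$$

We use the following functions of $y$.

| | $i<p$ | $i=p$ | $i>p$ |
|---|---|---|---|
| $\pi_i$ | $e^{-\eta y}$ | $\operatorname{sech}\eta y$ | $e^{\eta y}$ |
| $b_i$ | $\int_y^\infty\operatorname{sech}\eta y'\,dy'$ | $\operatorname{sech}\eta y$ | $\int_{-\infty}^y\operatorname{sech}\eta y'\,dy'$ |
| $b_i^*$ | $-\operatorname{arsinh}y$ | $-\frac12\log(1+y^2)$ | $\operatorname{arsinh}y$ |

They satisfy $|\pi_i'|\le\eta\pi_i$, $|b_i'|\le\eta b_i$ and $0<b_i\le C\min(1,\pi_i)$.

By (H2), in a fixed neighborhood of the curve, $\tilde\lambda_i-s$ is uniformly negative for $i<p$ and uniformly positive for $i>p$. For $i=p$ and $|y|\ge y_0$, it is bounded away from zero and has the sign of $-y$. After decreasing $\eta$, we obtain in that neighborhood

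$$
\mathcal A_i\pi_i\ge c\pi_i,\qquad \mathcal A_ib_i\ge c\operatorname{sech}\eta y,\qquad
\mathcal A_ib_i^*\ge\frac{c}{1+|y|}-C\operatorname{sech}\eta y. \tag{3.6}
$$

For $i=p$, the first two inequalities follow from

$$
\mathcal A_p\operatorname{sech}\eta y=\eta\operatorname{sech}\eta y\,\bigl[\mu\eta(1-2\tanh^2\eta y)-(\tilde\lambda_p-s)\tanh\eta y\bigr].
$$

The bracket is at least $\mu\eta/2$. For $|y|\ge y_0$ this uses the sign condition, and for $|y|\le y_0$ it uses the choice of $y_0$.

**The frozen problem.** Magnifying a point $(t_0,\gamma_k(t_0))$ by the factor $1/\varepsilon$ leads to

$$
\Box\varphi+\varphi_t+Df(W(y))\varphi_x=0,\qquad y=x-st, \tag{3.7}
$$

where $W=W_k(t_0,\cdot)$ and $s=s_k(t_0)$. The limiting $P$ and $\tilde\lambda_i$ depend only on $y$, and are constant on each side of $[-y_0,y_0]$. Estimates (3.4)–(3.6) hold for (3.7) at all times and for all $y$, with $\varepsilon=1$ and with $\omega$ in place of $1+\omega/\varepsilon$.

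**Lemma 3.4 (Liouville property).** *Let $\varphi$ be a Lipschitz distributional solution of (3.7) on $t\le0$. If $N[\psi^i]\le C\min(1,\pi_i(y))$ almost everywhere for all $i$, then $\varphi=0$.*

*Proof.* Mollify in $t$ at fixed $y$, using past values only. The hypotheses are preserved, and the equation makes the result smooth because $\mu\ne0$. It suffices to treat this case.

*Step 1: a weighted solution operator.* Let $\mathcal B$ be the Banach space of complex $C^1\times C^0$ Cauchy data with finite norm $\sup_y\sum_iN[\psi^i]/\pi_i$. Let $S(t)$ be the solution operator of (3.7) in the moving frame.

By (3.6), $\mathcal T_i(e^{-\kappa t}\pi_i)\ge0$ for a small $\kappa\in(0,c_0/2)$. Also, $(1+D_\pm)(e^{-\kappa t}\pi_i)$ is comparable to $e^{-\kappa t}\pi_i$. By Lemma 3.2, each uncoupled scalar flow therefore decays like $e^{-\kappa t}$ in its weighted norm. Duhamel's formula and (3.4) give

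$$
\|S(t)\Phi\|\le Ce^{-\kappa t}\|\Phi\|+C\int_0^te^{-\kappa(t-\tau)}\sup_ye^{-2\eta|y|}N[\varphi](\tau,y)\,d\tau. \tag{3.8}
$$

Since $N[\varphi]\le Ce^{\eta|y|}\|S(t)\Phi\|$, iterating Duhamel's formula also gives $\|S(t)\|\le Ce^{Ct}$.

*Step 2: the essential spectrum.* Suppose $\|\Phi_j\|\le2$ and the corresponding solutions $\varphi_j$ tend to zero locally uniformly on $[0,t]\times\mathbb R$. Use (3.5) for bounded $y$, and the bound $N[\varphi_j]\le C_te^{\eta|y|}$ for large $y$. This gives

$$
\limsup_j\ \sup_ye^{-2\eta|y|}N[\varphi_j](\tau,y)\le Ce^{-(c_0-2a\eta)\tau}\le Ce^{-\kappa\tau}.
$$

By (3.8), $\limsup_j\|S(t)\Phi_j\|\le C(1+t)e^{-\kappa t}$.

By the Arzelà–Ascoli theorem, every sequence in the unit ball has a subsequence whose consecutive differences are of this kind. The image of the unit ball under $S(t)$ is therefore covered by finitely many balls of radius $2C(1+t)e^{-\kappa t}$.

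Nussbaum's formula [25] states that the essential spectral radius of an operator is the limit of the $j$th roots of the optimal covering radii for its $j$th powers. Thus the essential spectral radius of $S(1)$ is at most $e^{-\kappa}$. Its spectrum in $\{|\zeta|\ge1\}$ has a finite-dimensional spectral subspace $\mathcal B_1$, and $S(j)\to0$ on the complementary spectral subspace.

*Step 3: reduction to one mode.* The Cauchy data $\Phi(t)$ of our solution are bounded in $\mathcal B$, and $\Phi(t)=S(j)\Phi(t-j)$. Hence $\Phi(t)\in\mathcal B_1$ for all $t\le0$.

On $\mathcal B_1$, the operators $S(t)$ form a continuous matrix semigroup, because local uniform convergence and norm convergence agree in finite dimension. If $\varphi\ne0$, the span of the $\Phi(t)$ is invariant under its generator and contains an eigenvector. We obtain a nonzero solution $e^{zt}\varphi_0(y)$ with $\operatorname{Re}z\ge0$. Its Cauchy data are a finite combination of the $\Phi(t)$. So $\varphi_0$ and $\varphi_0'$ are bounded, and $|(P\varphi_0)^i|\le C\pi_i$.

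*Step 4: exclusion of the mode.* Suppose $z\ne0$. A spatial frequency $\xi\in\mathbb R$ of one of the limiting equations at $y=\pm\infty$ would satisfy, with $\zeta=z-\mathrm is\xi$,

$$
(\zeta+\mathrm ia\xi)(\zeta-\mathrm ia\xi)+c_-(\zeta+\mathrm ia\xi)+c_+(\zeta-\mathrm ia\xi)=0 .
$$

If one factor vanishes, so does the other, and then $z=0$. Otherwise, division by their product gives an expression with real part at least one. So no such frequency exists, and both limiting ordinary differential equations are hyperbolic. The bounded solution $\varphi_0$ then decays exponentially. The pair $(\varphi_0',s\varphi_0'-z\varphi_0)$ is an $L^2$ eigenfunction, contrary to (H3).

Suppose $z=0$. Then $\mu\varphi_0''=(Df(W)-s)\varphi_0'$, so (H3) gives $\varphi_0=\alpha W+\text{const}$. The bounds by $\pi_i$ imply

$$
\varphi_0(-\infty)\in\operatorname{span}\{r_i(U^-):i<p\},\qquad
\varphi_0(+\infty)\in\operatorname{span}\{r_i(U^+):i>p\}.
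$$

The difference of these vectors is $\alpha[U]$. By (H2), both vectors and $\alpha$ vanish. Thus $\varphi_0=0$, again a contradiction. ∎

**Theorem 3.5 (Stability with one logarithm).** *Assume (H1)–(H3). For small $\varepsilon$ and bounded continuous $Q$, every solution of (3.3) satisfies*

$$
\varepsilon^{-1}\sup N[\varphi]+\|\varphi_x\|_X\le C\Bigl(\varepsilon^{-1}\sup_{t=0}N[\varphi]+\ell\,\|Q\|_Y\Bigr). \tag{3.9}
$$

*Proof.* We may assume that the right side is finite. Then $\sup N[\varphi]$ is finite by Gronwall's inequality. Put $q=\|Q\|_Y$. On a time window $[t_1,t_1+\tau]$, define

$$
M=\sup N[\varphi],\qquad M_0=\sup\max_ke^{-2\eta|y_k|}N[\varphi],\qquad E=\sup_{t=t_1}N[\varphi]+\varepsilon\ell q .
$$

*Step 1: comparison.* Choose cutoffs $\chi(x-\gamma_k(t))$, independent of $\varepsilon$, which equal one near the curves. Take their supports disjoint and inside the neighborhoods where (3.6) holds. Using the table entries for the family of each shock, set

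$$
B_i=\sum_k\chi\,b_i(y_k),\qquad B_i^*=\sum_k\chi\,b_i^*(y_k)+C'B_i .
$$

For $C'$ large, (3.6) gives

$$
\mathcal T_iB_i\ge\frac c\varepsilon\sum_k\operatorname{sech}\eta y_k-C,\qquad
\mathcal T_iB_i^*\ge\sum_k\frac c{\varepsilon+|x-\gamma_k|}-C\ell .
$$

Moreover, $B_i\ge0$, $B_i+\varepsilon D_\pm B_i\ge-C\varepsilon$, $N[B_i]\le CB_i+C\varepsilon$ and $N[B_i^*]\le C\ell$.

By (3.4) and $|Q|\le\varepsilon q/\rho$, a large $C''$ gives

$$
\mathcal T_i\bigl(\pm\psi^i-C''M_0B_i-C''\varepsilon qB_i^*\bigr)\le C\Bigl(M+\varepsilon\ell q+\frac{\varepsilon q}{\varepsilon+t}\Bigr).
$$

Lemma 3.2(ii) now yields

$$
N[\psi^i]\le CE+C(\tau+\varepsilon)M+CM_0B_i. \tag{3.10}
$$

*Step 2: the layers.* We claim that $M\le CE$ whenever $\tau$ and $\varepsilon$ are sufficiently small. Otherwise there is a sequence of windows and solutions with $\tau,\varepsilon,E\to0$ and $M=1$.

Fix $L$, and take any sequence of points $(t_0,x_0)$ in these windows with $|y_k|\le L$. We show that $\varphi(t_0,x_0)\to0$, passing to subsequences as needed.

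If $(t_0-t_1)/\varepsilon$ stays bounded, Gronwall's inequality gives $|\varphi(t_0,x_0)|\le C_LE\to0$.

If $(t_0-t_1)/\varepsilon\to\infty$, consider $\varphi(t_0+\varepsilon t,\gamma_k(t_0)+\varepsilon x)$ for $t\le0$. These functions are uniformly bounded and uniformly Lipschitz. Their coefficients converge locally uniformly, and their sources $\varepsilon Q$ tend to zero. A subsequence converges locally uniformly to a solution of a frozen problem (3.7) on $t\le0$. By (3.10), the limit satisfies $N[\psi^i]\le Cb_i\le C\min(1,\pi_i)$. It vanishes by Lemma 3.4.

Thus $\varphi\to0$ uniformly on $\{|y_k|\le L\}$ for every $L$ and $k$. By (3.5), so does $N[\varphi]$, and hence $M_0\to0$. Then (3.10) gives $\sup|\varphi|\to0$, and (3.5) gives $M\to0$. This contradiction proves the claim.

Applying the claim on a fixed finite number of windows, we obtain

$$
M_*:=\sup N[\varphi]\le C\Bigl(\sup_{t=0}N[\varphi]+\varepsilon\ell q\Bigr).
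$$

*Step 3: the gradient.* Since $1+\omega/\varepsilon\le C/\rho$, we have

$$
|\nabla\tilde\lambda_i|\le C/\rho,\qquad|\mathcal T_i\psi^i|\le C(\varepsilon q+M_*)/\rho .
$$

At a given point, put $H=\rho/(2+4a)$. If $H\ge\varepsilon$, the triangle of height $H$ below that point lies in the strip, and $\rho$ varies in it by a bounded factor. Lemma 3.3 gives

$$
|\varphi_x|\le C(\varepsilon/\rho)^{1/2}(M_*/\varepsilon+q).
$$

If $H<\varepsilon$, this follows from $|\varphi_x|\le CM_*/\varepsilon$. This proves (3.9). ∎

### 3.4. Convergence of the method

**Theorem 3.6 (Complexity of gradual relaxation).** *Assume (H1)–(H3). There are constants $\varepsilon_0,c,C>0$, and an integer $K_0$ depending also on a bound for the initial guess, with the following property. Let $\varepsilon_*\le\varepsilon_0$ and*

$$
r=1-\frac{c}{\log(1/\varepsilon_*)} .
$$

*Then Algorithm 2.1 takes at most $K_0+C\log^2(1/\varepsilon_*)$ Gauss–Newton steps, and its output satisfies*

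$$
\mathcal L_{\varepsilon_*}(u,v)\le C\varepsilon_*^4,\qquad
\|u-u^{\varepsilon_*}\|_\infty\le\varepsilon_*,\qquad
\|u-U\|_{L^2(\Omega)}\le C\sqrt{\varepsilon_*}.
$$

*Here $u^\varepsilon$ denotes the exact solution of (2.1).*

*Proof.* *Step 1: the basin of attraction.* Write $\bar u=\bar u^\varepsilon$, and let $u=\mathcal N_\varepsilon(w)$ have potential $\varphi$. The difference $\varphi-\bar\varphi$ solves (3.3) with

$$
Q=-\bigl(\varepsilon\Box\bar\varphi+\bar\varphi_t+f(\bar\varphi_x)\bigr)-\bigl(f_w(u)-f_{\bar u}(u)\bigr)+\bigl(f(\bar\varphi_x)-f_{\bar u}(\bar\varphi_x)\bigr).
$$

Put $d=\|w-\bar u\|_X$ and $d'=\|u-\bar u\|_X$. Taylor's formula, Lemma 3.1 and Theorem 3.5 give

$$
d'\le C_1\ell\,(\sqrt\varepsilon+d^2+dd'). \tag{3.11}
$$

Let $\mathbb B_\varepsilon$ be the closed $X$-ball of continuous functions about $\bar u^\varepsilon$ with radius $\theta_\varepsilon=c_1/\ell$, where $c_1\le\min(1/2,1/(16C_1))$. Choose $\varepsilon_0$ so small that Theorem 3.5 applies and $16C_1\ell^2\sqrt\varepsilon\le c_1$ for $\varepsilon\le\varepsilon_0$. Then, for $w\in\mathbb B_\varepsilon$,

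$$
d'\le2C_1\ell\sqrt\varepsilon+d/8\le\theta_\varepsilon/4. \tag{3.12}
$$

Let $\tilde u=\mathcal N_\varepsilon(\tilde w)$ for another $\tilde w\in\mathbb B_\varepsilon$. The difference of the two potentials solves (3.3) with zero data and

$$
Q=-(Df(w)-A)(u-\tilde u)-\bigl(f_w(\tilde u)-f_{\tilde w}(\tilde u)\bigr).
$$

The last bracket is $O\bigl(|w-\tilde w|(|\tilde u-w|+|\tilde u-\tilde w|)\bigr)$. By Theorem 3.5,

$$
\|u-\tilde u\|_X\le Cc_1\bigl(\|u-\tilde u\|_X+\|w-\tilde w\|_X\bigr).
$$

Choosing $c_1$ small, before fixing $\varepsilon_0$, makes $\mathcal N_\varepsilon$ a contraction of $\mathbb B_\varepsilon$ with ratio $1/2$. Its fixed point solves (2.1), so it is $u^\varepsilon$. By (3.12),

$$
\|u^\varepsilon-\bar u^\varepsilon\|_X\le C\ell\sqrt\varepsilon. \tag{3.13}
$$

*Step 2: the first stage.* At a fixed $\varepsilon$, let $\delta_j(t)$ be the maximum-norm error of the $j$th pair at time $t$. Let $\delta_0$ be the maximum-norm error of the guess. Since $Df$ is bounded, integration along characteristics gives

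$$
\delta_j(t)\le\frac C\varepsilon\int_0^t(\delta_j+\delta_{j-1}),\qquad\text{and hence}\qquad
\delta_j(t)\le e^{CT/\varepsilon}\frac{(CT/\varepsilon)^j}{j!}\,\delta_0. \tag{3.14}
$$

At $\varepsilon=\varepsilon_0$, a fixed number of steps therefore reaches $\mathbb B_{\varepsilon_0}$. One more step brings the iterate within $\theta_{\varepsilon_0}/4$ of its center. This defines $K_0$.

*Step 3: the warm start.* Suppose $\|u-\bar u^\varepsilon\|_X\le\theta_\varepsilon/4$, and let $\varepsilon'\ge r\varepsilon\ge\varepsilon/2$ be the next parameter. The $X$-norm increases by at most the factor $\sqrt2$, and $\theta_\varepsilon\le\frac32\theta_{\varepsilon'}$. By (3.1), in the new norm,

$$
\|u-\bar u^{\varepsilon'}\|_X\le\tfrac{3\sqrt2}{8}\theta_{\varepsilon'}+C(1-r)\le\theta_{\varepsilon'},
$$

provided $c$ is small. So $u\in\mathbb B_{\varepsilon'}$, and by (3.12) one step restores the bound $\theta_{\varepsilon'}/4$. The number of stages is at most $1+\log(1/\varepsilon_*)/(1-r)=O(\log^2(1/\varepsilon_*))$.

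*Step 4: the last stage.* By contraction, the last two iterates $w$ and $u$ are within $2\varepsilon_*$ and $\varepsilon_*$ of $u^{\varepsilon_*}$. Therefore

$$
\mathcal L_{\varepsilon_*}(u,v)=\|f(u)-f_w(u)\|^2_{L^2(\Omega)}\le C\varepsilon_*^4 .
$$

Finally, $\|\bar u^\varepsilon-U\|_{L^2(\Omega)}\le C\sqrt\varepsilon$. Since $\iint_\Omega\varepsilon/\rho\le C\varepsilon\ell$, (3.13) gives $\|u^\varepsilon-\bar u^\varepsilon\|_{L^2(\Omega)}\le C\varepsilon\ell^{3/2}$. The error bound follows. ∎

*Remark.* The steps after the first stage need not be exact. A continuous error of maximum norm at most $\varepsilon$ has $X$-norm $O(\sqrt\varepsilon)$, and only changes $C_1$ in (3.11). The iterates still follow the path, and (3.12) still gives the $L^2$ bound.

### 3.5. Training at a fixed parameter

By (3.14), $O(1/\varepsilon)$ full steps suffice without continuation. The next theorem shows that this order is essentially sharp. A *damped* step replaces the current pair by a convex combination of itself and the Gauss–Newton minimizer.

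**Theorem 3.7 (Lower bound).** *Let $U$ be a single $n$-shock $(U^-,U^+)$ along $x=st$, with constant states, satisfying (H1)–(H3). Fix $\sigma\in(\lambda_n(U^+),s)$. Suppose the initial guess has $u=U^+$ for $x\ge\sigma t$; for example, it may be the constant $U^+$. Perform arbitrarily damped steps at a fixed $\varepsilon$, and let $B\ge2$ bound the pairs $(u_i,v_i)$, $i\le j$, on $\Omega$. Then*

$$
\|u_j-U\|_{L^2(\Omega)}\ge c\qquad\text{whenever}\qquad j\le\frac{c}{\varepsilon\log B}.
$$

*If $n=1$, $\sup|f'|<a$ and $f''$ has compact support, then $B\le C/\varepsilon$ holds automatically for any fixed bounded guess.*

*Proof.* Put $\xi=x-\sigma t$, $D_b=\Omega\cap\{\xi\ge b\}$ and $E_b=e^{-\nu(\xi-b)/\varepsilon}$. We prove by induction that

$$
|u_j-U^+|\le\delta E_{b_j}\quad\text{on }D_{b_j},\qquad b_j=Cj\varepsilon\log B, \tag{3.15}
$$

for small fixed $\nu,\delta>0$. The case $j=0$ is the hypothesis.

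Assume this bound for the current iterate $w$, with position $b$. Let $(u,v)$ be the Gauss–Newton minimizer and $\vartheta\in[0,1]$ the step length. For each left eigenvector $l$ of $Df(U^+)$, with eigenvalue $\lambda$, set

$$
k_\pm=\frac{\vartheta}{2c_\mp}\;l\cdot\Bigl(u-U^+\pm\frac{v-f(U^+)}a\Bigr).
$$

Write $|k|$ for the maximum over all components. The bounds on two consecutive iterates give $|k|\le CB$. At $t=0$ we have $|k|\le CE_b$ on $D_b$ if $\nu\le4\eta$.

Let $K=\sup_{D_b}|k|/E_b$. The linearized equations give, on $D_b$,

$$
|\mathcal Kk|\le\frac{C\vartheta}{\varepsilon}|f_w(u)-f_{U^+}(u)|\le\frac{C\delta}{\varepsilon}(K+1)E_b .
$$

The pair $Z_\pm=(1\pm a\nu)E_b$ satisfies, for small $\nu$,

$$
(\mathcal KZ)_\pm=\frac\nu\varepsilon\bigl(\sigma-\lambda-a\nu(a\mp\sigma)\bigr)E_b\ge\frac c\varepsilon E_b .
$$

Apply Lemma 3.2(i) on $D_b$, taking for $\Gamma$ the points with $t=0$ or $\xi=b$. It gives $K\le CB+C\delta(K+1)$, so $K\le CB$ for small $\delta$. The new iterate is therefore within $CBE_b$ of $U^+$ on $D_b$. Increasing $b$ by $C\varepsilon\log B$ proves (3.15).

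Take also $\delta\le|[U]|/2$. If $b_j\le(s-\sigma)T/2$, then $|u_j-U|\ge|[U]|/2$ on $\{b_j+\sigma t\le x<st\}$. This set lies in $\Omega$ and has area at least $(s-\sigma)T^2/8$.

In the scalar case, (2.3) reads $\mathcal T\varphi=wf'(w)-f(w)$ with $\lambda=f'(w)$. The right side is bounded independently of $w$. Lemma 3.2(ii) gives $N[\varphi]\le C$ on $\Omega$, and hence $B\le C/\varepsilon$. ∎

For the same shock and the same guess, Theorem 3.6 needs only $O(\log^2(1/\varepsilon))$ steps.

### 3.6. Networks of finite width

Let $(\mathbf w_i,\mathsf b_i)$ be a dense sequence in $\mathbb R^2\times\mathbb R$. Independent Gaussian samples have this property almost surely. Consider networks

$$
(u,v)=\sum_{i\le J}\mathbf c_i\tanh\bigl(\mathbf w_i\cdot(t,x)+\mathsf b_i\bigr),
$$

trained by Gauss–Newton on $\mathcal L_\varepsilon$ in the output weights $\mathbf c_i\in\mathbb R^{2n}$, starting from zero.

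**Proposition 3.8.** *For each $\varepsilon_*\le\varepsilon_0$ and all sufficiently large $J$, the schedule of Theorem 3.6 produces a network with $\|u-U\|_{L^2(\Omega)}\le C\sqrt{\varepsilon_*}$. The number of steps does not depend on $J$.*

*Proof.* We show by induction that each of the finitely many network iterates converges in $L^2(\Omega)$ to the corresponding exact iterate as $J\to\infty$. The exact iterates are Lipschitz. The span of all the features is dense in $C^1(\Omega)$ [26], and hence in $H^1(\Omega)$.

Suppose $w_J\to w$ in $L^2$, and let $(u,v)$ be the exact step at $w$. Because $u-w$ is bounded, $|f_{w_J}(u)-f_w(u)|\le C_\varepsilon|w_J-w|$. Approximating $(u,v)$ in $H^1$ therefore gives networks whose loss, linearized at $w_J$, tends to zero. The same is then true of the minimizing networks.

The difference between such a minimizer and $(u,v)$ solves a linear hyperbolic system with the bounded zeroth-order coefficient $Df(w_J)/\varepsilon$. Its sources and initial data tend to zero in $L^2$. The energy estimate on $\Omega$, whose constant is independent of $J$, completes the induction. ∎

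## 4. Conclusion

For piecewise smooth solutions of hyperbolic systems with stable shocks, gradual Jin–Xin relaxation needs $O(\log^2(1/\varepsilon))$ Gauss–Newton steps, while direct training can need about $1/\varepsilon$. The proofs identify the mechanism. One linear solve moves a shock by roughly one layer width, and continuation keeps the remaining displacement below that width at every scale.

The count concerns linear least-squares problems. We do not bound their individual cost or the required network width, and we do not analyze first-order optimizers such as Adam. The ratio $r$ approaches one logarithmically, and the initial layers are prescribed. Shock interactions, contact discontinuities and centered rarefactions, and therefore the particular Riemann problems computed in [2], are outside (H1)–(H3).

## Appendix A. Matched expansion

*Proof of Lemma 3.1.* Let $\Psi$ be the continuous potential with $\Psi_x=U$ and $\Psi_t=-f(U)$. Put $I_k(t)=\int(V_k-V_k^\infty)\,dy$. Solve

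$$
\Theta_t+Df(U)\Theta_x=-\Box\Psi\quad\text{in each smooth region},\qquad
[\Theta]+\beta_k[U]=I_k\quad\text{on }x=\gamma_k(t), \tag{A.1}
$$

where $\Theta(0,\cdot)$ is piecewise constant with jumps $I_k(0)$.

By (H2), the curves are noncharacteristic. The jump condition determines $\beta_k$ and the $n-1$ components leaving the shock from those entering it. The initial data satisfy this condition with $\beta_k(0)=0$. The method of characteristics for linear transmission problems [27] therefore gives a bounded solution $\Theta$, Lipschitz on each closed region, and Lipschitz functions $\beta_k$.

With $W_k=V_k(t,y-\beta_k)$, define

$$
G_k=\int_{-\infty}^y(W_k-U^-)\quad(y<0),\qquad G_k=-\int_y^\infty(W_k-U^+)\quad(y>0).
$$

Then $[G_k]=-I_k+\beta_k[U]=-[\Theta]$. Hence

$$
\Psi+\varepsilon\Theta+\varepsilon\sum_kG_k(t,y_k) \tag{A.2}
$$

is continuous, and at $t=0$ it is a primitive of $u_0^\varepsilon$.

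*Regularization.* Put $h=\sqrt\varepsilon$. Extend $\Theta$ from each region to a bounded Lipschitz function on the plane. Mollify at scale $h$, using past times only, and restrict back to the region. Call the result $\Theta_h$. Then $\Theta_h-\Theta=O(h)$ and $\nabla^j\Theta_h=O(h^{1-j})$ for $j\ge1$. The defect

$$
d_h=\Box\Psi+\partial_t\Theta_h+Df(U)\partial_x\Theta_h
$$

is bounded. It is $O(h)$ where $\rho\ge Ch$, because the coefficients are Lipschitz in each region. Thus $\|\varepsilon d_h\|_Y\le Ch$.

The functions $G_k$, $\partial_yG_k$ and $\partial_y^2G_k$ are Lipschitz in $t$, with bounds $O(e^{-4\eta|y|})$. Extend $G_k$ constantly in $t$ and mollify it in $t$ at scale $h$.

Insert both mollifications into (A.2). For $i=0,1,2$, let $j_i(t)$ be the jump across $\gamma_k$ of $\varepsilon^{i-1}\partial_x^i$ of the resulting function. Then $j_i=O(h)$, $j_i'=O(1)$ and $j_i''=O(1/h)$. On the right of each curve, subtract

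$$
\varepsilon\bigl(j_0+j_1y_k+\tfrac12j_2y_k^2\bigr)\chi_0(y_k),
$$

where $\chi_0$ is a smooth cutoff equal to one near zero. This removes the jumps and defines $\bar\varphi\in C^2$.

*The residual.* With $\omega=\sum_ke^{-4\eta|y_k|}$, differentiation off the curves gives

$$
\begin{aligned}
\bar\varphi_x&=\bar u^\varepsilon+\varepsilon\partial_x\Theta_h+O(h\omega),\\
\bar\varphi_t&=-f(U)-\sum_ks_k(W_k-V_k^\infty)+\varepsilon\partial_t\Theta_h+O(h\omega),\\
\varepsilon\Box\bar\varphi&=\varepsilon\Box\Psi-\sum_k\mu_k\partial_yW_k+O(\varepsilon^2/h+h\omega).
\end{aligned}
$$

Near the $k$th curve, $U-V_k^\infty=O(\varepsilon|y_k|)$. Therefore

$$
f(\bar\varphi_x)=f(U)+\sum_k\bigl(f(W_k)-f(V_k^\infty)\bigr)+\varepsilon Df(U)\partial_x\Theta_h+O\Bigl(\varepsilon^2+h\sum_ke^{-\eta|y_k|}\Bigr).
$$

When the last three expressions are added, the layer terms cancel by (2.2) and the Rankine–Hugoniot relation. What remains is

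$$
\varepsilon\Box\bar\varphi+\bar\varphi_t+f(\bar\varphi_x)=\varepsilon d_h+O\Bigl(\varepsilon^2/h+h\sum_ke^{-\eta|y_k|}\Bigr),
$$

whose $Y$-norm is $O(h)$. The formula for $\bar\varphi_x$ gives $\|\bar\varphi_x-\bar u^\varepsilon\|_X=O(h)$.

At $t=0$, the function $\bar\varphi$ differs from (A.2) by $O(\varepsilon h)$, and $(\bar\varphi_x,-\bar\varphi_t)$ differs from $(u_0^\varepsilon,v_0^\varepsilon)$ by $O(h)$. This proves the last assertion. ∎
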